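# Dimension-free nested Benders decomposition for regularized non-convex multistage programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many subproblems a decomposition method must solve for multistage stochastic mixed-integer nonlinear programs (MINLPs) with arbitrarily many state variables and scenarios. States are bounded, copy constraints are replaced by a norm penalty, and $\Lambda$ is the product of penalty factor and state radius. Suppose that each stage problem is convex once $k\ge1$ binary variables are fixed, as for piecewise linear relaxations. We give a deterministic nested Benders method that closes the gap of the regularized $T$-stage problem to $\varepsilon\le T\Lambda$ with at most $2^{k(CT\Lambda/\varepsilon)^{2(T-1)}}$ convex stage problems per node of the scenario tree, for an absolute constant $C$. This bound depends on neither the state dimension nor the number of scenarios. For fixed $T$ and small $\varepsilon/\Lambda$, its exponent is optimal up to a constant factor among all methods that access the costs through single-node subproblems. For a gap of $\delta T$, we obtain a bound that is also independent of $T$, and we show that any such bound is at least doubly exponential in $\Lambda/\delta$. If stages are coupled only by a convex Lipschitz cost on the Euclidean distance between states, the bound drops to $2^{O(k(\Lambda/\delta)^8)}$.

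**Keywords** Nested Benders decomposition · Mixed-integer nonlinear programming · Stochastic programming · Non-convex value functions · Oracle complexity

**Mathematics Subject Classification** 90C26 · 90C11 · 90C15 · 90C60

## 1 Introduction

We present a decomposition method for regularized multistage stochastic MINLPs whose number of subproblems per node does not grow with the number of state variables or scenarios. We also prove a lower bound that matches its exponent for every fixed number of stages.

Nested Benders decomposition [5] and its sampling variant [18] approximate convex value functions by linear cuts. Integer variables and non-convex functions require other cuts. These include Lagrangian cuts for binary states [24], reverse-norm and augmented Lagrangian cuts [1], generalized conjugacy cuts [23] and ReLU cuts [8].

Füllner and Rebennack [12] treat general MINLPs by *non-convex nested Benders decomposition* (NC-NBD). They relax the nonlinear functions piecewise linearly, regularize the copy constraints, and derive cuts from a binary expansion of the state. With $d$ state variables and precision $\beta$, each cut adds $O(d\log(1/\beta))$ variables to a subproblem. They identify this growth as the main weakness of the method, and recommend it for problems with few states and few nonlinear functions per stage.

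These two restrictions are different in nature. A hydropower producer, for instance, may operate many reservoirs while facing a single non-convex revenue curve. We therefore ask whether the restriction on the number of states is needed when each stage has little non-convexity.

Existing bounds do not separate the two. For stagewise independent noise and gap $\delta T$, Zhang and Sun [23] prove an iteration bound of the form $T\cdot O(\Lambda/\delta)^d$, and show that their algorithm can need exponentially many iterations in $d$. Leclère [16] obtains a bound of order $T\delta^{-(d+1)}$ for randomly sampled forward passes. Enumerating all integer decisions avoids the dependence on $d$, but is exponential in the number of scenarios. The dimension-free multistage bounds that we know of [3,4,15] require convexity.

The difficulty is that non-convexity accumulates. Even with one binary variable per node, an expected value function can have exponentially many convex pieces. It then enters a minimization, a further expectation, and so on. We determine how fast the part of this non-convexity that matters for optimization can grow: its logarithmic size is multiplied by about $(\Lambda/\varepsilon)^2$ per stage, regardless of dimension and number of scenarios.

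Let $B$ bound the number of convex pieces needed to solve one stage problem, and let $\kappa=4T\Lambda/\varepsilon\ge4$. For the regularized problem, under assumptions (A1)–(A3) below, we prove four results.

1. A solution and a valid lower bound with gap $\varepsilon$ can be found with $B^{(C\kappa^2)^{T-1}}$ stage problems per node (Theorem 4.3). With $\kappa^2\ln\kappa$ in place of $\kappa^2$, the remaining work consists of convex projections and polynomially many arithmetic operations for fixed $T$, $\kappa$ and $B$.
2. The bound can be replaced by $B^{(C\kappa^2)^{\kappa}}$ (Theorem 4.4). For $\varepsilon=\delta T$, this is independent of horizon, dimension and number of scenarios at once.
3. For problems coupled only by Euclidean movement costs, $B^{O(\kappa^8)}$ convex problems per node suffice (Theorem 4.5).
4. Every method based on single-node subproblems needs $\Omega(\exp(kS^{T-1}/9))$ of them, where $S=\lfloor(\Lambda/(27\varepsilon))^2\rfloor\ge2$. This holds even if only the last stage has binary variables, $k$ per node (Theorem 5.1).

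For fixed $T$ and small $\varepsilon/\Lambda$, the logarithm of the optimal dimension-free and scenario-free number of subproblems per node is therefore
$$\Theta\big(k\,(\Lambda/\varepsilon)^{2(T-1)}\big).$$
The lower bound also shows that exponential dependence on $d$ is unavoidable with $O(\log d)$ stages and one binary variable per scenario.

Several ingredients are known. Concave cuts from branch-and-bound trees appear in [7], and projection steps in level methods [17]. Enumerating discrete choices along a dimension-free convex method is the idea behind the clustering algorithms of [2]. The Gaussian width of a set of gradients is used as a complexity measure in [10]. Our main tools are Talagrand's majorizing measure theorem [21] and the communication complexity of set disjointness [14,19]. To our knowledge, the multistage recursion, the horizon-free bounds and the lower bound are new.

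Section 2 states the problem and the assumptions. Section 3 describes the method, Sect. 4 proves the upper bounds and Sect. 5 the lower bound. Section 6 discusses limitations. Throughout, $|\cdot|$ is the Euclidean norm of a vector, and $c,C,C_0,C_1$ are positive absolute constants.

## 2 Problem formulation

Consider a finite scenario tree with its root at stage 1 and all leaves at stage $T\ge2$. Node $n$ has probability $p_n>0$, parent $n^-$ and a set of children $n^+$. We write $p_{nm}=p_m/p_n$ for $m\in n^+$. No independence between stages is assumed. The problem is
$$(\boldsymbol P)\qquad v:=\min\Big\{\sum_n p_nf_n(z_n,x_n,y_n)\ :\ (z_n,x_n,y_n)\in M_n,\ \ z_n=x_{n^-}\Big\}.$$
Here $x_n$ is the state, $z_n$ is a copy of the parent's state, and $y_n$ contains the local variables. The root has no copy and the leaves have no state; the corresponding terms are omitted. Integrality and all other constraints are contained in $M_n$.

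**(A1).** Each $M_n$ is nonempty and compact, and $f_n$ is continuous. The states occurring in $M_n$ lie in a known compact convex set $X_n$.

As in [12,23], we penalize the copy constraints. Let $\|\cdot\|_n$ be a norm on the state space of $n$ that includes the penalty factor. The regularized problem is
$$(\boldsymbol P^R)\qquad v^R:=\min\Big\{\sum_n p_n\big[f_n(z_n,x_n,y_n)+\|x_{n^-}-z_n\|_{n^-}\big]\ :\ (z_n,x_n,y_n)\in M_n\Big\}.$$
Its value functions satisfy
$$Q_n(u)=\min_{(z,x,y)\in M_n}\Big\{f_n(z,x,y)+\|u-z\|_{n^-}+\sum_{m\in n^+}p_{nm}Q_m(x)\Big\}.\tag{1}$$

**Remark 2.1** Our results concern $(\boldsymbol P^R)$. Since $v^R\le v$, all lower bounds are valid for $(\boldsymbol P)$. For mixed-integer linear programs (MILPs) with rational data, $v^R=v$ for large enough penalties [11]. If equality still holds with the penalties halved, an $\varepsilon$-optimal solution has total expected penalty at most $2\varepsilon$. If $z_n$ is free in $X_{n^-}$ and $f_n$ is 1-Lipschitz in $z_n$ for $\|\cdot\|_{n^-}$, resetting $z_n:=x_{n^-}$ gives exact feasibility at no extra cost.

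**(A2).** After an affine change of the state coordinates at each node, $X_n$ lies in the Euclidean unit ball and $\|s\|_n\le\Lambda|s|$ for all $s$.

We use these coordinates from now on. For boxes and $\ell_1$-penalties, the setting of [12], (A2) introduces no additional dimension factor. Let $X_n$ have side lengths $U_j>0$, and let $\|s\|_n=\sum_j\sigma_j|s_j|$. Then (A2) holds at $n$ with
$$\Lambda=\tfrac12\sum_j\sigma_jU_j,\tag{2}$$
which is half the diameter of $X_n$ in the penalty norm. To see this, center the box, multiply coordinate $j$ by $\sqrt{2\sigma_j/(U_j\Lambda)}$, and apply the Cauchy–Schwarz inequality.

We fix a tolerance $0<\varepsilon\le T\Lambda$ and set
$$\eta:=\frac{\varepsilon}{4T},\qquad \kappa:=\frac\Lambda\eta\ge4 .$$
The only non-convex problems that our method solves are the *stage problems*
$$F_n(u,w):=\min_{(z,x,y)\in M_n}\big\{f_n(z,x,y)+\|u-z\|_{n^-}+\|w-x\|_n\big\}.\tag{3}$$
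They contain no cuts.

**(A3) (Stage oracle).** Let $B\ge2$. Given $n,u,w$, an oracle returns a number $a$, a point of $M_n$ with objective value at most $a+\eta$ in (3), and a nonempty set $G$ of at most $B$ pairs $(g,h)$ with $|g|,|h|\le\Lambda$. For all $u',w'$, they satisfy
$$F_n(u',w')\ge a+\min_{(g,h)\in G}\big\{g^\top(u'-u)+h^\top(w'-w)\big\}.\tag{4}$$

**Lemma 2.2** *Let $M_n$ be covered by at most $B$ nonempty compact convex sets $M^j$. Let $f^j$ be continuous and convex on $M^j$, with $f^j\le f_n$ on $M^j\cap M_n$. Define $F^j$ by (3) with $M^j,f^j$ in place of $M_n,f_n$. Then $a=\min_jF^j(u,w)$, together with one subgradient of each $F^j$ at $(u,w)$, satisfies (4) and the norm bounds in (A3).*

*Proof* Each $F^j$ is finite and convex. By (A2), it is $\Lambda$-Lipschitz in each argument. Combine the subgradient inequalities with $F_n\ge\min_jF^j$. □

Thus $B$ can be taken as a bound on the number of leaves of a branch-and-bound tree that solves (3) to tolerance $\eta$. In particular, $B=2^k$ suffices if the stage problem is convex once $k$ binary variables, including any binary states, are fixed. A piecewise linear relaxation with $q$ pieces contributes $\lceil\log_2q\rceil$ to $k$ [22]. As in the inner loop of [12], the computed solution then refers to the relaxed problem, while the lower bound remains valid for the MINLP.

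## 3 Branching nested Benders decomposition

### 3.1 The principle

All cuts are concave and have the form
$$Q_n(u')\ge\alpha+\min_{g\in\Pi}g^\top(u'-u)\qquad\text{for all }u',\tag{5}$$
with a finite set $\Pi$ of slopes.

Suppose that node $n$ has tried a state $w$ and collected such cuts from its children. A substantially better state $w'$ must then satisfy $h^\top(w'-w)\le-\eta$ for some $h$ in a Minkowski sum
$$H=H_0+\sum_{m\in n^+}p_{nm}H_m,\tag{6}$$
where $H_0$ comes from the stage oracle and $H_m$ from child $m$. The better states therefore lie in a union of halfspaces. We branch on halfspaces, and always try the point of smallest norm in the resulting cell. This norm increases along every branch, which bounds the depth.

The set $H$ can have exponentially many elements in the number of children. We therefore replace its halfspaces by a smaller covering family. Once the search is finished, the slopes with respect to $u$ collected at all trial points form a cut for $Q_n$.

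### 3.2 Branching sets

**Definition 3.1** A finite set $E$ of nonzero vectors is a *branching set for $H$ with price $\theta>0$* if

(a) whenever $|s|\le2$ and $\min_{h\in H}h^\top s\le-\eta$, some $e\in E$ satisfies $e^\top s\le-1$;

(b) $\sum_{e\in E}\exp(-\theta/|e|^2)\le\frac12$.

A short vector $e$ forces a long step. Condition (b) allows many branches if they force long steps.

**Lemma 3.2** *Let $H$ be given by (6), where each of the sets $H_0,H_m$ consists of at most $\exp(\ell)$ vectors of norm at most $\Lambda$, and $\ell\ge\ln2$.*

*(a) $H$ has a branching set with price $C_1\kappa^2\ell$.*

*(b) $H$ has a branching set with price $C_1\kappa^2\ell\ln\kappa$ that consists of at most $\kappa^{C_1\ell}$ vectors of norm at most $8\kappa$. It can be computed deterministically from $H_0$ and the $H_m$. The number of arithmetic operations is $\kappa^{C_1\ell}$ times a polynomial in the dimension and the number of children.*

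*Proof* See Appendix A. □

The set in (a) can be found by finite search, for which we claim no efficiency. Neither price depends on the dimension or the number of children.

### 3.3 The recursion

The method consists of one call of Algorithm 1 at the root.

**Algorithm 1** CUT$(n,u)$

```
Input: node n, incoming state u.
if n is a leaf then
    Call the oracle at (n,u). Return a, its slopes g, and its point.
end if
Set L ← {X_n}, b* ← +∞, Π ← ∅.
while L is not empty do
    ▷ MASTER PROBLEM
    Remove a cell P from L. If P is empty, go to the next cell.
    Let w be the point of P with smallest Euclidean norm.
    ▷ FORWARD STEP
    Call the oracle at (n,u,w) to obtain a, G and a point of M_n.
    For each child m, call CUT(m,w) to obtain α_m, Π_m and a solution.
    Set b ← a + Σ_m p_nm α_m.
    If b < b*, set b* ← b and store the point and these solutions.
    ▷ BACKWARD STEP
    Set Π ← Π ∪ {g : (g,h) ∈ G}.
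    Find a branching set E for H = {h : (g,h) ∈ G} + Σ_m p_nm Π_m.
    Set ρ ← 1 + (b − b*)/η.
    For each e ∈ E, add the cell {w' ∈ P : eᵀ(w' − w) ≤ −ρ} to L.
end while
Output: α = b* − η, the set Π, and the stored solution.
```

If $X_n$ is a box, the master problem is a convex quadratic program.

## 4 Convergence results

We first analyze a single call, and then the whole tree. Assumptions (A1)–(A3) hold in Sects. 4.1 and 4.2.

### 4.1 Convergence at a single node

**Lemma 4.1** *If all branching sets formed in the loop of one call have price at most $\theta$, that loop processes at most $2\exp(\theta)$ nonempty cells.*

*Proof* Consider a branch $X_n=P_0\supseteq P_1\supseteq\dots\supseteq P_j$ of nonempty cells, with trial points $w_0,\dots,w_j$ and branching vectors $e_1,\dots,e_j$. The point $w_{i-1}$ has smallest norm in the convex set $P_{i-1}$, which contains $w_i$. Together with $\rho\ge1$, this gives
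$$|w_i|^2\ge|w_{i-1}|^2+|w_i-w_{i-1}|^2\ge|w_{i-1}|^2+|e_i|^{-2}.$$
By (A2), it follows that
$$\sum_{i=1}^j|e_i|^{-2}\le1.\tag{7}$$
Assign to $P_j$ the weight $\prod_{i\le j}\exp(-\theta/|e_i|^2)$. By (7), this weight is at least $\exp(-\theta)$. By Definition 3.1(b), the weights at depth $j$ sum to at most $2^{-j}$. Summing over $j$ proves the claim. □

**Lemma 4.2** *Let $n$ be a node of stage $t$. The output of CUT$(n,u)$ satisfies (5). The returned solution for the subtree of $n$, with incoming state $u$, has regularized cost at most $\alpha+(2(T-t)+1)\eta$.*

*Proof* We use backward induction on $t$. For leaves, both claims are (A3). For other nodes, the children return boundedly many slopes by induction, so the call terminates by Lemmas 3.2 and 4.1 and itself returns boundedly many slopes.

*Validity.* Fix $u'$, and let $w'\in X_n$ be the state of an optimal solution of (1) at $u'$. Choose a deepest cell that contains $w'$. Let $w,b,H,E,\rho$ be the data of its iteration. We claim that
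$$\min_{h\in H}h^\top(w'-w)>-\rho\eta.$$
Otherwise, Definition 3.1(a) with $s=(w'-w)/\rho$ would place $w'$ in a deeper cell. Moreover, $b-\rho\eta\ge\alpha$, since $b^*$ never increases. Using (4) and the cuts of the children, we obtain
$$\begin{aligned}Q_n(u')&\ge F_n(u',w')+\sum_mp_{nm}Q_m(w')\\&\ge b+\min_{h\in H}h^\top(w'-w)+\min_{g\in\Pi}g^\top(u'-u)\\&\ge\alpha+\min_{g\in\Pi}g^\top(u'-u).\end{aligned}$$

*Tightness.* Consider the iteration in which the returned solution was stored, with trial point $w$ and oracle point $(z,x,y)$. By (A3),
$$f_n(z,x,y)+\|u-z\|_{n^-}+\|w-x\|_n\le a+\eta.$$
With incoming state $w$, the solution of child $m$ costs at most $\alpha_m+(2(T-t)-1)\eta$. Changing that state to $x$ adds at most $\|w-x\|_n$. The total cost is therefore at most $b^*+2(T-t)\eta$, and $b^*=\alpha+\eta$. □

### 4.2 Convergence on the scenario tree

**Theorem 4.3** *Under (A1)–(A3), Algorithm 1 at the root returns a lower bound $\alpha\le v^R$ and a solution of $(\boldsymbol P^R)$ with cost at most $\alpha+\varepsilon/2$.*

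*(a) With the branching sets of Lemma 3.2(a), the number of oracle calls at each node is at most*
$$B^{(C\kappa^2)^{T-1}}.$$

*(b) With those of Lemma 3.2(b), it is at most $N=B^{(C\kappa^2\ln\kappa)^{T-1}}$. There are at most $N$ master problems per node, each with at most $64\kappa^2+1$ added inequalities. The number of remaining arithmetic operations is at most $N$ times a polynomial in the numbers of nodes and variables.*

*Proof* The first claim follows from Lemma 4.2, since $2T\eta=\varepsilon/2$.

(a) Set $\ell_t:=((C_1+1)\kappa^2)^{T-t}\ln B$. We show by backward induction that each cut returned at stage $t$ has at most $\exp(\ell_t)$ slopes. This is clear for $t=T$.

All slopes come from the oracle, so they have norm at most $\Lambda$. If the claim holds at stage $t+1$, Lemmas 3.2 and 4.1 show that a call at stage $t$ processes at most
$$N_t:=2\exp(C_1\kappa^2\ell_{t+1})$$
nonempty cells. It returns at most $BN_t$ slopes, and
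$$\ln(BN_t)\le(2+C_1\kappa^2)\ell_{t+1}\le\ell_t .$$
This completes the induction.

Each nonempty cell causes one oracle call at its node and one call of Algorithm 1 at each child. The number of oracle calls at any node is therefore at most
$$N_1\cdots N_{T-1}\le\exp(\ell_1+\dots+\ell_{T-1})\le\exp(2\ell_1).$$

(b) Repeat the argument with $\kappa^2\ln\kappa$ in place of $\kappa^2$. A nonempty cell at stage $t$ creates at most $\kappa^{C_1\ell_{t+1}}\le\exp(\ell_t)$ cells. Its branching set costs the same number of operations, up to a polynomial factor. Enlarging $C$ absorbs the factor $\exp(\ell_t)$. The bound on the number of inequalities follows from (7) and $|e|\le8\kappa$. □

For long horizons, the usual target is a gap $\varepsilon=\delta T$ [16,23]. Then $\kappa=4\Lambda/\delta$, and the following bound does not depend on $T$.

**Theorem 4.4** *Under (A1)–(A3), a lower bound on $v^R$ and a solution of $(\boldsymbol P^R)$ with gap at most $\varepsilon$ can be computed deterministically with at most $B^{(C\kappa^2)^\kappa}$ oracle calls per node.*

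*Proof* Divide the stages into consecutive blocks of length $\lceil\kappa\rceil$, the last possibly shorter. There are at most $T/\kappa$ block boundaries.

On each edge across a boundary, replace the penalty $\|x-z\|$ by $\|x\|+\|z\|$. This increases it by an amount between $0$ and $2\|x\|\le2\Lambda$. The objective value of every solution therefore increases by an amount between $0$ and $2\Lambda T/\kappa=\varepsilon/2$.

The modified problem separates into subtrees with at most $\lceil\kappa\rceil$ stages. Their roots have incoming state $u=0$, and their leaves have the stage functions $F_n(\cdot,0)$. Apply Algorithm 1 to each subtree with the same $\eta$.

By Lemma 4.2, a subtree with $j$ stages has gap at most $2j\eta$. The probability-weighted sum of these gaps is at most $2T\eta=\varepsilon/2$. Subtracting $\varepsilon/2$ from the weighted sum of the lower bounds gives a lower bound on $v^R$ with total gap at most $\varepsilon$. The number of calls is bounded as in Theorem 4.3(a), with $\lceil\kappa\rceil-1\le\kappa$ in place of $T-1$. □

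For stagewise independent data with at most $S$ outcomes per stage, all subtrees of a block coincide. Only $TS^\kappa$ nodes then need to be processed, so the total number of calls is linear in $T$.

### 4.3 Movement costs

Section 5 shows that a double exponential in Theorem 4.4 is unavoidable in general. It disappears for problems of the form
$$(\boldsymbol P^M)\qquad\min\ \sum_np_n\Big[\varphi_n(|x_n-x_{n^-}|)+\min_{j\le B}c_{nj}(x_n)\Big].$$
Here all nodes, including the leaves, have states in a common space $\mathbb R^d$, and the state preceding the root is $0$. Each $\varphi_n$ is convex, nondecreasing and $\Lambda$-Lipschitz. Each $c_{nj}$ is proper, closed and convex, with domain in the unit ball. The $c_{nj}$ may encode constraints and need not be Lipschitz.

**Theorem 4.5** *Let $B\ge2$ and $0<\delta\le\Lambda$. A deterministic method finds a feasible, $\delta T$-optimal solution of $(\boldsymbol P^M)$. It accesses the $c_{nj}$ only through convex problems $\min_x\{c_{nj}(x)+|x-z|^2/(2\gamma)\}$, and solves at most $B^{C(\Lambda/\delta)^8}$ of them per node.*

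*Proof* The method runs the proximal gradient method for all discrete decisions at once. Each step increases the Gaussian width of the set of iterates at a node only by an additive term. See Appendix B. □

## 5 Lower bounds

A *node query* consists of a node $n$ and a proper lower semicontinuous function $\psi:M_n\to\mathbb R\cup\{+\infty\}$. The answer is a global minimizer of $f_n+\psi$, together with the germ of $f_n$ at that point, that is, all local information about $f_n$.

A *node-wise method* knows the tree, the sets $M_n$ and the penalties, and learns about the costs only through node queries. It may use randomness and unlimited computation, and it must work whichever minimizers are returned.

Since $\psi$ is arbitrary, node queries include forward problems with any kind of cuts, as well as evaluations of ordinary, augmented and lifted Lagrangian functions. These are the subproblems used in [1,8,12,23,24]. For stage problems with $k$ binary variables, the oracle of Lemma 2.2 amounts to $2^k$ node queries.

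**Theorem 5.1** *Let $k\ge1$, $S\ge2$ and $T\ge2$ be integers, and let $\varepsilon>0$. There is a family of $T$-stage stochastic MILPs, written with convex piecewise linear costs, with the following properties.*

*(a) The data are stagewise independent with $S$ outcomes per stage. Each leaf has $k$ binary variables, and all other variables are continuous.*

*(b) The state sets are boxes, the penalties are weighted $\ell_1$-norms, $v^R=v$, and (A2) holds with $\Lambda=27\varepsilon\sqrt S$.*

*(c) Any node-wise method that, with probability at least $2/3$, outputs an interval of length $\varepsilon$ containing $v$ needs at least $c\exp(kS^{T-1}/9)$ queries in the worst case.*

*Proof* See Appendix C. □

The tree has fewer than $2S^{T-1}$ nodes, so passing from total queries to queries per node does not change the order of the exponent. We obtain three consequences.

First, take $S=\lfloor(\Lambda/(27\varepsilon))^2\rfloor$. For fixed $T$ and small $\varepsilon/\Lambda$, the exponent in Theorem 4.3(a) with $B=2^k$ is then optimal up to a factor depending only on $T$.

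Second, take $S=2$ and $T=\lfloor\Lambda/(39\delta)\rfloor\ge2$. Then $\delta T\le\varepsilon$. Any bound for gap $\delta T$ that holds for all horizons and dimensions is therefore at least doubly exponential in $\Lambda/\delta$.

Third, for $S=2$ and $k=1$, the largest state dimension in the construction is $d=3\cdot2^{T-1}$. Hence $c\exp(d/27)$ queries are needed at constant relative accuracy, with $O(\log d)$ stages and one binary variable per scenario.

**Remark 5.2** The first two stages of these instances have exponentially long descriptions. There is also a version of polynomial size. Take a 3-CNF formula with $D=2^{T-1}$ variables, each occurring at most $q$ times. In Appendix C, set $S=2$ and $k=1$, replace $\operatorname{conv}\mathcal C$ by $[-1,1]^D$, and drop the costs $h_{\mathcal I}$ and $h_{\mathcal J}$. Give the root the cost
$$\frac2{qD}\sum_{\text{clauses}}\Big(1-\sum_{\text{literals }\pm\mu_j}\frac{1\pm\mu_j}2\Big)_+ .$$
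This function is 1-Lipschitz in the normalized $\ell_1$-norm. By (12), $v$ equals $2/(qD)$ times the minimum number of violated clauses. Under the gap exponential time hypothesis [9], in its bounded-occurrence form, every algorithm therefore needs time $2^{\Omega(2^T)}$ for some fixed ratio $\Lambda/\varepsilon$.

## 6 Conclusion

For regularized multistage MINLPs, few state variables are not a prerequisite for decomposition with valid bounds. If the stage problems have small branch-and-bound trees, the number of stage problems per node can be bounded independently of dimension and number of scenarios. At fixed accuracy per stage, it is also independent of the horizon. For fixed $T$, each stage multiplies the exponent by order $(\Lambda/\varepsilon)^2$, and no node-wise method avoids this.

These are complexity results, and we report no computations. The bounds improve on state discretization only when $d$ is large relative to the exponents above. They give no improvement for the unit commitment instances in [12], where $k$ is proportional to $d$. Exact regularization may also require a large $\Lambda$.

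Two gaps remain. For fixed $B$ and unrestricted horizon, we locate the double logarithm of the complexity only between the orders $\Lambda/\delta$ and $(\Lambda/\delta)\ln(\Lambda/\delta)$. We also do not claim that the power 8 in Theorem 4.5 is optimal.

## A Proof of Lemma 3.2

The *Gaussian width* of a nonempty bounded set $H$ is $\omega(H)=\mathbb E\sup_{h\in H}h^\top\zeta$, where $\zeta$ is a standard Gaussian vector. It is monotone, vanishes on singletons, is unchanged by taking convex hulls, and is linear under nonnegative Minkowski combinations. We use four known facts; see [6] for (G1)–(G3) and [21, Ch. 2] for (G4).

- **(G1)** (Gaussian concentration) If $H^1,\dots,H^q$ lie in the centered ball of radius $R$, then $\omega(\bigcup_jH^j)\le\max_j\omega(H^j)+R\sqrt{2\ln q}$.
- **(G2)** (Sudakov–Fernique) A 1-Lipschitz map does not increase $\omega$.
- **(G3)** (Sudakov) An $r$-separated subset of $H$ has at most $\exp(C_0\,\omega(H)^2/r^2)$ points.
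- **(G4)** (Majorizing measures) A finite set $H$ has subsets $V_0,V_1,\dots$, where $V_0$ has one element and $V_i$ at most $2^{2^i}$, such that $\sum_{i\ge0}2^{i/2}\operatorname{dist}(h,V_i)\le C_0\,\omega(H)$ for all $h\in H$.

*Proof of (a).* All elements of $H$ have norm at most $2\Lambda$. By (G1) and linearity, $\omega(H)\le2\Lambda\sqrt{2\ell}$.

Take the sets from (G4). For $h\in H$, let $h_i$ be a nearest point in $V_i$. Put $\xi_0=h_0$ and $\xi_i=h_i-h_{i-1}$ for $i\ge1$. Since $H$ is finite, $h_i=h$ for large $i$, and so $h=\sum_i\xi_i$. The triangle inequality gives
$$\sum_i2^{i/2}|\xi_i|\le2\Lambda+(1+\sqrt2)C_0\,\omega(H)\le W:=C\Lambda\sqrt\ell .$$
Let $E$ consist of the vectors
$$e=\frac{W}{2^{i/2}\eta}\,\frac{\xi_i}{|\xi_i|}$$
for all $h\in H$ and all $i$ with $\xi_i\ne0$.

Suppose that $e^\top s>-1$ for all $e\in E$. Then $\xi_i^\top s>-2^{i/2}|\xi_i|\eta/W$ for every nonzero $\xi_i$. Summing gives $h^\top s>-\eta$ for all $h\in H$. This proves Definition 3.1(a).

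Level $i$ contributes at most $4^{2^i}$ vectors, each with $|e|^{-2}=2^i\eta^2/W^2$. For $\theta=(W/\eta)^2\ln16$, the sum in Definition 3.1(b) is therefore at most $\sum_{i\ge0}4^{-2^i}<\frac12$. Finally, $\theta=O(\kappa^2\ell)$. □

*Proof of (b).* Draw a random set $H'$ that equals $H_0$ with probability $\frac12$ and $H_m$ with probability $p_{nm}/2$. Then draw $g$ uniformly from $H'$. Let $q$ be the smallest even integer with $2^q\ge\exp(\ell)$, so that $q=O(\ell)$.

Let $|s|\le2$ and $\min_{h\in H}h^\top s\le-\eta$. Jensen's inequality gives
$$\eta\le2\,\mathbb E\max_{g'\in H'}|g'^\top s|\le2\big(\exp(\ell)\,\mathbb E(g^\top s)^q\big)^{1/q}\le4\big(\mathbb E(g^\top s)^q\big)^{1/q}.\tag{8}$$

Put $\tau(g)=g^{\otimes q}-\mathbb E\,g^{\otimes q}$. These tensors have mean zero and Euclidean norm at most $2\Lambda^q$. We apply greedy approximation in Hilbert space, as in [13]. Choose $g_1,\dots,g_J$ successively from the support of $g$ such that
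$$\Big\langle\tau(g_i),\sum_{l<i}\tau(g_l)\Big\rangle\le0.$$
This is possible because the mean is zero, and the choice does not depend on $s$. It yields $|\frac1J\sum_i\tau(g_i)|\le2\Lambda^q/\sqrt J$.

Take $J=\lceil4(16\kappa)^{2q}\rceil$. Pairing with $s^{\otimes q}$ gives
$$\mathbb E(g^\top s)^q\le\max_i(g_i^\top s)^q+\frac{2(2\Lambda)^q}{\sqrt J}\le\max_i(g_i^\top s)^q+(\eta/8)^q .$$
Together with (8), this implies $\max_i|g_i^\top s|\ge\eta/8$.

Hence the nonzero vectors among $\pm8g_i/\eta$ satisfy Definition 3.1(a). There are at most $2J$ of them, each of norm at most $8\kappa$. They therefore have price $64\kappa^2\ln(4J)=O(\kappa^2\ell\ln\kappa)$.

The tensors are never formed, since $\langle g^{\otimes q},g'^{\otimes q}\rangle=(g^\top g')^q$. All expectations are finite sums over the elements of $H_0$ and the $H_m$. This gives the operation count. □

## B Proof of Theorem 4.5

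Scale the costs so that $\Lambda=1$. Set
$$\gamma=\delta/4,\qquad K=\lceil8/\delta^2\rceil,\qquad r=\delta^2/32 .$$
Let $\pi_{nj}(z)$ be the minimizer of $c_{nj}(x)+|x-z|^2/(2\gamma)$. The map $\pi_{nj}$ is 1-Lipschitz and takes values in the unit ball.

*The method.* Start with $Y_n^0=\{0\}$ for all $n$. The set of the root's parent is always $\{0\}$. In (9) only, we treat each leaf as its own single child. For $i=1,\dots,K$, define
$$Z_n^i=\tfrac12\operatorname{conv}\big(Y_n^{i-1}\cup Y_{n^-}^{i-1}\big)+\tfrac12\sum_{m\in n^+}p_{nm}\operatorname{conv}\big(Y_n^{i-1}\cup Y_m^{i-1}\big).\tag{9}$$
Choose a maximal $r$-separated subset $N_n^i$ of $Z_n^i$, and set $Y_n^i=\bigcup_j\pi_{nj}(N_n^i)$. Record each point $\pi_{nj}(z)$ together with its value of $c_{nj}$. Finally, use dynamic programming on the tree to select the cheapest combination of recorded points from all rounds.

*Number of subproblems.* All sets lie in the unit ball. By (G1), forming (9) increases the largest width over all nodes by at most $\sqrt{2\ln2}$. By (G2) and (G1), passing to $Y_n^i$ increases it by at most $\sqrt{2\ln B}$.

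All widths are therefore at most $2K\sqrt{2\ln B}$. By (G3), each $N_n^i$ has at most $\exp(8C_0K^2r^{-2}\ln B)=B^{O(\delta^{-8})}$ points. Multiplying by $KB$ gives the stated bound.

*Accuracy.* Let $x^*$ be optimal, and let $j_n$ be an index attaining the minimum at $x_n^*$. Let $\Psi_n$ be the Moreau envelope of $s\mapsto\varphi_n(|s|)$ with parameter $\delta$. Then
$$\varphi_n(|s|)-\delta/2\le\Psi_n(s)\le\varphi_n(|s|).$$
The function $\Psi_n$ is convex and radial, with a $(1/\delta)$-Lipschitz gradient. Hence $\nabla\Psi_n(s)=\lambda s/\delta$ for some $\lambda\in[0,1]$ depending on $s$.

Use the inner product $\langle x,x'\rangle=\sum_np_nx_n^\top x_n'$, with norm $\|\cdot\|$. Put
$$\Phi(x)=\sum_np_n\Psi_n(x_n-x_{n^-}),\qquad\Gamma(x)=\sum_np_nc_{nj_n}(x_n).$$
The map $x\mapsto(x_n-x_{n^-})_n$ has norm at most 2, so $\nabla\Phi$ is $(1/\gamma)$-Lipschitz. Moreover, for suitable $\lambda_n\in[0,1]$,
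$$(x-\gamma\nabla\Phi(x))_n=x_n+\tfrac{\lambda_n}4(x_{n^-}-x_n)+\sum_{m\in n^+}p_{nm}\tfrac{\lambda_m}4(x_m-x_n).$$
If $x_m\in Y_m^{i-1}$ for all nodes $m$, this point lies in $Z_n^i$, and hence within distance $r$ of $N_n^i$.

Starting from $x^0=0$, we can therefore find points $z_n^i\in N_n^i$ and $x_n^i=\pi_{nj_n}(z_n^i)\in Y_n^i$ with
$$z^i=x^{i-1}-\gamma\nabla\Phi(x^{i-1})+e^i,\qquad|e_n^i|\le r .$$

The rest is the usual estimate for inexact proximal gradient steps, cf. [20]. Optimality of the proximal step, and smoothness and convexity of $\Phi$, give
$$\Gamma(x^i)-\Gamma(x^*)\le\tfrac1\gamma\langle z^i-x^i,x^i-x^*\rangle,$$
$$\Phi(x^i)-\Phi(x^*)\le\langle\nabla\Phi(x^{i-1}),x^i-x^*\rangle+\tfrac1{2\gamma}\|x^i-x^{i-1}\|^2 .$$
Adding these inequalities and using $\langle e^i,x^i-x^*\rangle\le2rT$, we obtain
$$(\Phi+\Gamma)(x^i)-(\Phi+\Gamma)(x^*)\le\frac{\|x^{i-1}-x^*\|^2-\|x^i-x^*\|^2}{2\gamma}+\frac{2rT}\gamma.\tag{10}$$
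Since $\|x^*\|^2\le T$, the average of the right-hand side over $i$ is at most $T/(2\gamma K)+2rT/\gamma\le\delta T/2$. Undoing the smoothing adds at most $\delta T/2$. Thus some $x^i$ is $\delta T$-optimal with its recorded costs, and the final selection is at least as good. □

## C Proof of Theorem 5.1

By scaling costs and penalties, we may assume $\varepsilon=1/9$. For $s\in\mathbb R^q$, write
$$\|s\|_\circ=\frac1q\sum_j|s_j|,\qquad\Delta(s)=\min_{y\in\{\pm1\}^q}\|s-y\|_\circ .$$
Put $D_t=kS^{T-t}$ and $D=D_1$. We first build a tree in which the $k$ binary variables of each leaf together impose the cost $\Delta$ on $D$ variables of the root. We then encode set disjointness in those variables.

*Step 1: linear decoders.* At stage $t<T$, consider vectors $x=(x^\sigma)_{\sigma\in\{\pm1\}^S}$ in the box given by $x^\sigma\in[-1,1]^{D_{t+1}}$. Define
$$A_ix=2\sqrt S\;2^{-S}\sum_\sigma\sigma_ix^\sigma,\qquad Ax=(A_1x,\dots,A_Sx)\in\mathbb R^{D_t}.$$
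The triangle inequality gives
$$\|A_i(x-x')\|_\circ\le2\sqrt S\,\|x-x'\|_\circ.\tag{11}$$

We claim that every vector in $[-1,1]^{D_t}$ equals $Ax$ for some $x$ in the box. The compact convex set $\{2^{-S}\sum_\sigma\xi_\sigma\sigma:|\xi_\sigma|\le1\}$ has support function $a\mapsto\mathbb E|a^\top\sigma|$, where $\sigma$ is uniform. We have $\mathbb E(a^\top\sigma)^2=|a|^2$ and $\mathbb E(a^\top\sigma)^4\le3|a|^4$. Hölder's inequality then gives $\mathbb E|a^\top\sigma|\ge|a|/\sqrt3$.

The set therefore contains the Euclidean ball of radius $\frac12$, and hence the cube $[-1,1]^S/(2\sqrt S)$. Applying this to each of the $D_{t+1}$ coordinates proves the claim.

*Step 2: the later stages.* Each non-leaf node has $S$ equally likely children and a state $x$ as in Step 1, with penalty $2\sqrt S\|\cdot\|_\circ$. Copies range freely over the parent's box. A node that is the $i$-th child of its parent is defined as follows.

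- If it is not a leaf, it chooses $x$ in its box and pays $\|Ax-A_iz\|_\circ$.
- If it is a leaf, it chooses $y\in\{\pm1\}^k$ and pays $\|y-A_iz\|_\circ$.

By (11), setting $z$ equal to the parent's state never increases the regularized cost.

We show by backward induction that the value function of such a node is $\Delta(A_iu)$ on the parent's box. This is clear for leaves. If it holds for the children of a node, the expected cost-to-go of that node is
$$\frac1S\sum_{l=1}^S\Delta(A_lx)=\Delta(Ax).\tag{12}$$
By the triangle inequality, $\|Ax-A_iu\|_\circ+\Delta(Ax)\ge\Delta(A_iu)$. Equality holds if $Ax$ is a sign vector nearest to $A_iu$, and such an $x$ exists by Step 1. This completes the induction, and (12) also holds at the root.

*Step 3: the first two stages.* Choose a maximal set $\mathcal C\subseteq\{\pm1\}^D$ whose elements have pairwise distance greater than $\frac12$ in $\|\cdot\|_\circ$. By Hoeffding's inequality, a ball of radius $\frac12$ around a sign vector contains at most a fraction $\exp(-D/8)$ of all sign vectors. Hence $\mathcal C$ has at least $\exp(D/8)$ elements.

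For $\mathcal I\subseteq\mathcal C$ and $\mu\in[-1,1]^D$, let
$$h_{\mathcal I}(\mu)=\max\Big\{0,\ \max_{y\in\mathcal C\setminus\mathcal I}\big(\tfrac14-\|y-\mu\|_\circ\big)\Big\}.$$
On the cube, $\|y-\mu\|_\circ=1-y^\top\mu/D$. Thus $h_{\mathcal I}$ is convex, piecewise linear and 1-Lipschitz for $\|\cdot\|_\circ$.

The instances are indexed by pairs $\mathcal I,\mathcal J\subseteq\mathcal C$. The root has an additional state $\mu\in[-1,1]^D$ with penalty $\|\cdot\|_\circ$. Its constraints are $\mu=Ax\in\operatorname{conv}\mathcal C$, and its cost is $h_{\mathcal I}(\mu)$. Each node of stage 2 additionally pays $h_{\mathcal J}$ at its copy of $\mu$.

The regularization is still exact. By (2), (A2) holds with $2\sqrt S+1\le27\varepsilon\sqrt S$. This proves (a) and (b). By (12),
$$v=\min_{\mu\in\operatorname{conv}\mathcal C}\big\{h_{\mathcal I}(\mu)+h_{\mathcal J}(\mu)+\Delta(\mu)\big\}.$$

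If $\mathcal I\cap\mathcal J\ne\emptyset$, then $v=0$. Otherwise, write any feasible $\mu$ as a convex combination $\sum_{y\in\mathcal C}\lambda_yy$, and let $\bar y$ be a sign vector nearest to $\mu$. Since $\|\bar y-\cdot\|_\circ$ is affine on the cube,
$$\Delta(\mu)=\sum_y\lambda_y\|\bar y-y\|_\circ .$$
Some $y\in\mathcal C$ therefore satisfies $\|\bar y-y\|_\circ\le\Delta(\mu)$, and so $\|y-\mu\|_\circ\le2\Delta(\mu)$. This $y$ is missing from $\mathcal I$ or from $\mathcal J$. The objective value at $\mu$ is thus at least
$$\Delta(\mu)+\big(\tfrac14-2\Delta(\mu)\big)_+\ge\tfrac18 .$$
An interval of length $\frac19$ containing $v$ therefore decides whether $\mathcal I$ and $\mathcal J$ are disjoint.

*Step 4: simulating the queries.* Let one player know $\mathcal I$ and another know $\mathcal J$. They simulate the method with shared randomness. Queries beyond stage 2 need no communication.

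Consider a query at the root. The closed balls of radius $\frac14$ around the elements of $\mathcal C$ are disjoint. Hence, pointwise,
$$h_{\mathcal I}=\min\Big\{h_\emptyset,\ \min_{y\in\mathcal I}h_{\{y\}}\Big\}.$$
Without communication, the players can agree on one minimizer of $h_\emptyset+\psi$ and one of $h_{\{y\}}+\psi$ for each $y\in\mathcal C$. The first player names the best of these among $\emptyset$ and the elements of $\mathcal I$, using $D+1$ bits. The named point minimizes $h_{\mathcal I}+\psi$.

At most one element of $\mathcal C$ lies within distance $\frac14$ of its $\mu$-component. One more bit states whether that element belongs to $\mathcal I$, and this determines the germ. The second player answers queries at stage 2 in the same way, treating the publicly known part of the cost as part of $\psi$.

A method with $N$ queries thus gives a protocol for set disjointness on $\mathcal C$ with $N(D+2)$ bits and error at most $\frac13$. Any such protocol needs a number of bits linear in the size of $\mathcal C$ [14,19]. Consequently,
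$$N=\Omega\big(\exp(D/8)/(D+2)\big)=\Omega(\exp(D/9)),$$
which proves (c). □
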